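# Exact Instabilizability Thresholds and Divergence Rates for Continuous-Time Linear Stochastic Systems Under Control Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Itô systems with additive and state-multiplicative noise whose control input has a bounded time-averaged second moment. For every $p\in(0,2]$, we find the exact bound below which the $p$th moment of the state diverges exponentially for all initial states and all control policies. Under any such constraint, the exponential growth rate of this moment exists and takes one of finitely many values, and we determine the least input bound needed to keep it at or below each value. We prove a corresponding result for sample paths, which gives the exact minimum probability of exponential divergence. The lower bounds hold for every initial state and are attained from the zero initial state. These results require no stabilizability or noise nondegeneracy. Under additional assumptions, the same thresholds are exact for bounded-moment stabilization.

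**Index Terms:** Stochastic systems, constrained control, Lyapunov exponents, Riccati inequalities.

## I. Introduction

Limits on the control input can make stabilization impossible. A deterministic linear system with an exponentially unstable mode cannot be globally stabilized by bounded inputs [2]. For discrete-time systems with additive noise, divergence of the second moment was established in [3] under hard constraints and in [4] under constraints on time-averaged moments.

The closest work to ours is that of Cetinkaya and Kishida [1]. They considered Itô systems with additive and multiplicative noise, and inputs whose time-averaged second moment is at most $\hat u$. Their main theorem gives a value of $\hat u$ below which the second moment of the state diverges under every policy. They showed that this value is tight for scalar systems. In higher dimensions their condition is only sufficient, and it does not address lower moments or sample paths.

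Mean-square problems for these systems have long been treated with Riccati equations and semidefinite programs [5]–[8]. When the noise is additive and enters through the input, the least power needed for stabilization by linear state feedback is proportional to the sum of the unstable poles [9]. More recently, [10] characterized the initial states from which an Itô system is mean-square stabilizable, and [11] studied optimal mean-square rates in discrete time, both without an input budget. The work [12] examined the heavy tails produced by multiplicative noise under linear feedback.

Heavy tails limit what a mean-square impossibility result can tell us, since the second moment can diverge while the state remains bounded in probability. A controller might therefore save power by accepting heavy tails, a slow divergence, or a positive probability of failure. In this paper, we determine exactly how much it can save. For $p\in[0,2]$, where $p=0$ refers to sample paths, we define a nonincreasing step function $J_p$ and prove the following.

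- For $p\in(0,2]$, the growth rate $\Lambda_p\ge0$ of the $p$th moment exists under every constrained policy, and $J_p(\Lambda_p)\le\hat u$. From the zero initial state, a rate of at most $\alpha\geq0$ is achievable **if and only if** $\hat u\ge J_p(\alpha)$.
- The sample growth rate $\Lambda_0\ge0$ exists almost surely, and $\mathbb E[J_0(\Lambda_0)]\le\hat u$. If $\hat u<J_0(0)$, the least probability of exponential divergence from the zero initial state is **exactly** $1-\hat u/J_0(0)$.

The case $p=2$, $\alpha=0$ contains the main theorem of [1]. It can enlarge the range of $\hat u$ by an arbitrarily large factor, already in dimension two.

We use several known tools: Riccati duality [7], [8], the nonrandom exponents of Furstenberg, Kifer, and Hennion [13], [14], homogeneous Lyapunov functions [15], and occupation measures from ergodic control [16]. The main new step is an integrability argument. On the expanding part of the system, an input of finite power either permits exponential divergence or yields a finite averaged *second* moment, even when divergence is measured in a weaker sense. This is why a quadratic inequality gives exact answers to nonquadratic questions.

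Section II describes the problem and provides preliminary lemmas. Section III contains the main result. Section IV treats additive noise, Section V gives examples, and Section VI concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and the induced norm, $M^\dagger$ for the pseudoinverse of $M$, and $M|_{\mathcal S}$ for its restriction to a subspace $\mathcal S$. Symmetric matrices are ordered by definiteness. For a random vector $Z$, we set $\langle Z\rangle_p\triangleq(\mathbb E\|Z\|^p)^{1/p}$ for $p>0$ and $\langle Z\rangle_0\triangleq\exp\mathbb E\log\|Z\|$. This quantity is nondecreasing in $p$. The letter $c$ denotes a finite positive constant that does not depend on time and may change between occurrences.

## II. Constrained Control and Growth Rates of Linear Stochastic Systems

Consider the system

$$
\mathrm dx=(Ax+Bu)\,\mathrm dt+\sum_{i=1}^{\ell_1}C_ix\,\mathrm dW_i+D\,\mathrm d\widetilde W,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}
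$$

The matrices are real and constant. The process $(W,\widetilde W)$ is a standard Wiener process with respect to a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. A *policy* is a progressively measurable process $u$ with values in $\mathbb R^m$. For $\hat u\in[0,\infty)$, the constraint of [1] is

$$
\frac1t\int_0^t\mathbb E\|u(\tau)\|^2\,\mathrm d\tau\le\hat u,\qquad t>0. \tag{2}
$$

Our impossibility results need only the weaker constraint

$$
\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\|u(\tau)\|^2\,\mathrm d\tau\le\hat u. \tag{3}
$$

Let $\Phi(t,s)$ be the transition matrix of (1) with $u=0$ and $D=0$, and let $\Phi(t)\triangleq\Phi(t,0)$. We use standard facts on linear Itô equations [17]. The matrix $\Phi(t,s)$ is invertible, independent of $\mathcal F_s$, and distributed as $\Phi(t-s)$. The variables $\sup_{t\le T}\|\Phi(t)^{\pm1}\|$ have moments of all orders. Moreover,

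$$
x(t)=\Phi(t,s)x(s)+r(t,s),\qquad t\ge s, \tag{4}
$$

where $r(\cdot,s)$ solves (1) from the zero state at time $s$. The Burkholder–Davis–Gundy and Gronwall inequalities give

$$
\mathbb E\sup_{s\le t\le s+T}\|r(t,s)\|^2\le c_T\Big(1+\int_s^{s+T}\mathbb E\|u(\tau)\|^2\,\mathrm d\tau\Big). \tag{5}
$$

For a process $z$, let $\overline\Lambda_p[z]$ and $\underline\Lambda_p[z]$ be the upper and lower limits, as $t\to\infty$, of

$$
\frac1{pt}\log\big(1+\mathbb E\|z(t)\|^p\big)\quad(p>0),\qquad\frac1t\log\big(1+\|z(t)\|\big)\quad(p=0). \tag{6}
$$

When the two limits agree for $z=x$, we call their common value the *growth rate* $\Lambda_p$. Note that $\Lambda_0$ is a random variable.

The exponents of the uncontrolled system are

$$
\chi_p(\xi)\triangleq\limsup_{t\to\infty}\frac1t\log\langle\Phi(t)\xi\rangle_p,\qquad\xi\ne0, \tag{7}
$$

with $\chi_p(0)\triangleq-\infty$. Since $\langle\Phi(t)\xi\rangle_p$ changes by at most a constant factor over a unit time interval, $t$ may be restricted to the integers in (7).

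For $p=0$, we use the following part of the Furstenberg–Kifer–Hennion theorem [13], [14]. *If $G_1,G_2,\ldots$ are i.i.d. invertible real matrices with $\mathbb E\log^+\|G_1^{\pm1}\|<\infty$, then for every $\xi\ne0$, the sequence $k^{-1}\log\|G_k\cdots G_1\xi\|$ converges almost surely to a finite nonrandom number.* The convergence also holds in $L^1$, because the sequence is dominated by averages of integrable i.i.d. variables. We take $G_k=\Phi(k,k-1)$ and use the Borel–Cantelli lemma between integer times. This gives $t^{-1}\log\|\Phi(t)\xi\|\to\chi_0(\xi)$ almost surely.

It follows from the triangle inequality that

$$
\mathcal S_p(\alpha)\triangleq\{\xi:\chi_p(\xi)\le\alpha\}
$$

is a subspace for all $p\in[0,2]$ and $\alpha\in\mathbb R$. Hence $\chi_p$ takes at most $n$ finite values. Let $\mathcal R_p$ consist of $0$ and the positive values of $\chi_p$.

Next, define

$$
\mathcal L_K(P)\triangleq(A+BK)^{\mathrm T}P+P(A+BK)+\sum_iC_i^{\mathrm T}PC_i,\qquad\mathcal L\triangleq\mathcal L_0,
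$$

and let $\mathcal L_K^*$ be the adjoint for the trace inner product. The semigroup $e^{t\mathcal L_K^*}$ propagates second-moment matrices, so it preserves nonnegative definiteness. For a subspace $\mathcal S$, let

$$
J(\mathcal S)\triangleq\sup\big\{\operatorname{tr}(D^{\mathrm T}PD):\ P\ge0,\ P\mathcal S=\{0\},\ \mathcal L(P)\ge PBB^{\mathrm T}P\big\}\in[0,\infty]. \tag{8}
$$

Our thresholds are

$$
J_p(\alpha)\triangleq J(\mathcal S_p(\alpha)),\qquad\alpha\ge0.
$$

Each $J_p$ is a nonincreasing step function with jumps only in $\mathcal R_p$. It vanishes for $\alpha\ge\max\mathcal R_p$.

Four lemmas prepare the main result. In all of them, $p\in[0,2]$ and $\mathcal S=\mathcal S_p(\alpha)$. For the mean-square stable subspace, the invariance property in the first lemma appears in [10].

**Lemma 2.1.** *Let $\alpha\in\mathbb R$. Then $\mathcal S$ is invariant under $A$, every $C_i$, and $\Phi(t,s)$. For each $\beta>\alpha$,*

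$$
\mathbb E\|\Phi(k)|_{\mathcal S}\|^q\le ce^{q\beta k},\qquad k=0,1,\ldots, \tag{9}
$$

*with $q=p$ if $p>0$, and with some $q\in(0,2]$ if $p=0$.*

*Proof.* We may assume $\mathcal S\ne\{0\}$. Fix $\xi\in\mathcal S\setminus\{0\}$ and $s\ge0$.

For $p>0$, let $f_\beta(\eta)\triangleq\int_0^\infty e^{-p\beta t}\mathbb E\|\Phi(t)\eta\|^p\mathrm dt$. A vector $\eta$ belongs to $\mathcal S$ exactly when $f_\beta(\eta)<\infty$ for all rational $\beta>\alpha$. The Markov property gives $\mathbb Ef_\beta(\Phi(s)\xi)\le e^{p\beta s}f_\beta(\xi)$, so $\Phi(s)\xi\in\mathcal S$ almost surely. For $p=0$, conditioning on $\mathcal F_s$ gives $\chi_0(\Phi(s)\xi)=\chi_0(\xi)$ almost surely, with the same conclusion.

By continuity, the component of $\Phi(\cdot)\xi$ orthogonal to $\mathcal S$ vanishes identically. Its drift and diffusion coefficients therefore vanish. At time zero this gives $A\xi,C_i\xi\in\mathcal S$, and invariance under $\Phi(t,s)$ follows.

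For $p>0$, we obtain (9) by applying (7) to a basis of $\mathcal S$. For $p=0$, the same basis shows that $k^{-1}\log\|\Phi(k)|_{\mathcal S}\|$ converges in $L^1$ to a number at most $\alpha$. Choose an integer $T$ with $\mathbb E\log\|\Phi(T)|_{\mathcal S}\|<\beta T$. Differentiation at $q=0$ shows that $\mathbb E\|\Phi(T)|_{\mathcal S}\|^q\le e^{q\beta T}$ for small $q>0$. Submultiplicativity and independence now give (9). ∎

Let $\Pi$ be a matrix with orthonormal rows and kernel $\mathcal S$. By Lemma 2.1, the *reduced state* $y\triangleq\Pi x$ satisfies

$$
\mathrm dy=(\bar Ay+\bar Bu)\,\mathrm dt+\sum_i\bar C_iy\,\mathrm dW_i+\bar D\,\mathrm d\widetilde W, \tag{10}
$$

where $\bar A=\Pi A\Pi^{\mathrm T}$, $\bar C_i=\Pi C_i\Pi^{\mathrm T}$, $\bar B=\Pi B$, and $\bar D=\Pi D$. We write $\bar\Phi$ and $\bar{\mathcal L}_K$ for the corresponding objects of (10). If $\mathcal S=\mathbb R^n$, we set $y=0$.

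**Lemma 2.2.** *If $\alpha\ge0$ and (3) holds, then $\overline\Lambda_p[x]\le\max\{\alpha,\overline\Lambda_p[y]\}$, almost surely when $p=0$.*

*Proof.* Define

$$
z_k\triangleq(I-\Pi^{\mathrm T}\Pi)x(k),\qquad w_k\triangleq(I-\Pi^{\mathrm T}\Pi)\big(\Phi(k+1,k)\Pi^{\mathrm T}y(k)+r(k+1,k)\big).
$$

Both vectors lie in $\mathcal S$, and $w_k$ is $\mathcal F_{k+1}$-measurable. By (4) and invariance,

$$
z_k=\Phi(k)z_0+\sum_{j=0}^{k-1}\Phi(k,j+1)w_j. \tag{11}
$$

Suppose $p>0$ and take $\beta>\max\{\alpha,\overline\Lambda_p[y]\}$. By (3) and (5), $\mathbb E\|w_j\|^p\le ce^{p\beta j}$. The two factors of each summand in (11) are independent. Thus (9) gives $\mathbb E\|z_k\|^p\le c(k+1)^2e^{p\beta k}$. Using (4) and (5) between integer times, we get $\overline\Lambda_p[x]\le\beta$.

Suppose $p=0$. Take a rational $\beta>\alpha$ and the corresponding $q$ in (9). By Markov's inequality, each of the events

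$$
\big\{\|\Phi(k,j)|_{\mathcal S}\|>k^{3/q}e^{\beta(k-j)}\big\}\quad(0\le j\le k),\qquad\Big\{\sup_{k\le t\le k+1}\big(\|\Phi(t,k)\|+\|r(t,k)\|\big)>k^2\Big\}
$$

has probability at most $ck^{-3}$. Almost surely, only finitely many of them occur. Hence (11) and (4) give $\overline\Lambda_0[x]\le\beta$ almost surely on the event $\{\overline\Lambda_0[y]<\beta\}$. Taking all rational $\beta>\alpha$ completes the proof. ∎

When $\mathcal S\ne\mathbb R^n$, we denote the next exponent by

$$
\alpha^+\triangleq\min\{\chi_p(\xi):\xi\notin\mathcal S\}>\alpha.
$$

**Lemma 2.3.** *Let $\alpha\ge0$, $\mathcal S\ne\mathbb R^n$, and $\beta<\alpha^+$. For all sufficiently large integers $T$,*

$$
\langle\bar\Phi(T)\eta\rangle_p\ge e^{\beta T}\|\eta\|\qquad\text{for all }\eta\ne0. \tag{12}
$$

*Proof.* Apply Lemma 2.2 with $u=0$, $D=0$, and $x_0=\Pi^{\mathrm T}\eta\notin\mathcal S$. This gives $\overline\Lambda_p[\bar\Phi(\cdot)\eta]\ge\alpha^+>0$. Hence

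$$
\limsup_{k\to\infty}k^{-1}\log\langle\bar\Phi(k)\eta\rangle_p\ge\alpha^+,
$$

where for $p=0$ we use the Furstenberg–Kifer–Hennion theorem for $\bar\Phi$.

Fix $\gamma\in(\beta,\alpha^+)$. For every unit vector $\eta$, there is an integer $k\ge1$ with $\langle\bar\Phi(k)\eta\rangle_p>e^{\gamma k}$. By continuity and compactness of the sphere, we can choose $k\le N$ with $N$ independent of $\eta$. Define

$$
v(\eta)\triangleq\max_{0\le k<N}e^{-\gamma k}\langle\bar\Phi(k)\eta\rangle_p.
$$

Then $\|\eta\|\le v(\eta)\le c\|\eta\|$. The Markov property and the choice of $N$ give

$$
\langle v(\bar\Phi(1)\eta)\rangle_p\ge e^\gamma\max_{1\le k\le N}e^{-\gamma k}\langle\bar\Phi(k)\eta\rangle_p\ge e^\gamma v(\eta).
$$

Iterating, we obtain $c\langle\bar\Phi(T)\eta\rangle_p\ge e^{\gamma T}\|\eta\|$, which implies (12) for large $T$. ∎

The last lemma uses the duality theorem of semidefinite programming [18]: *if one program of a dual pair is strictly feasible and has finite value, then the other has the same value and attains it.*

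**Lemma 2.4.** *Let $\alpha\ge0$ and $\mathcal S\ne\mathbb R^n$. Then $J_p(\alpha)$ is the supremum of $\operatorname{tr}(\bar D^{\mathrm T}P\bar D)$ over all $P$ satisfying*

$$
P>0,\qquad\bar{\mathcal L}(P)\ge P\bar B\bar B^{\mathrm T}P. \tag{13}
$$

*If $J_p(\alpha)<\infty$, there exist $K$ and $X\ge0$ such that*

$$
\bar{\mathcal L}_K^*(X)+\bar D\bar D^{\mathrm T}\le0,\qquad\operatorname{tr}(KXK^{\mathrm T})\le J_p(\alpha). \tag{14}
$$

*Proof.* The symmetric matrices that vanish on $\mathcal S$ are those of the form $\Pi^{\mathrm T}P\Pi$. By invariance and a Schur complement, $J_p(\alpha)$ is the supremum of $\operatorname{tr}(\bar D^{\mathrm T}P\bar D)$ subject to

$$
P\ge0,\qquad\begin{bmatrix}\bar{\mathcal L}(P)&P\bar B\\ \bar B^{\mathrm T}P&I\end{bmatrix}\ge0.
$$

Take $\beta>0$ and $T$ in (12), and set

$$
Q\triangleq\int_0^T\mathbb E[\bar\Phi(t)^{\mathrm T}\bar\Phi(t)]\,\mathrm dt=\int_0^Te^{t\bar{\mathcal L}}(I)\,\mathrm dt>0.
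$$

Since $\langle\cdot\rangle_2\ge\langle\cdot\rangle_p$, we have $\bar{\mathcal L}(Q)=\mathbb E[\bar\Phi(T)^{\mathrm T}\bar\Phi(T)]-I>0$. Thus $\varepsilon Q$ is strictly feasible for small $\varepsilon>0$. Taking convex combinations with $\varepsilon Q$ proves the first claim.

The dual program is

$$
\inf\ \operatorname{tr}U\quad\text{subject to}\quad\begin{bmatrix}X&Y^{\mathrm T}\\Y&U\end{bmatrix}\ge0,\quad\bar{\mathcal L}^*(X)+\bar BY+Y^{\mathrm T}\bar B^{\mathrm T}+\bar D\bar D^{\mathrm T}\le0. \tag{15}
$$

If $J_p(\alpha)<\infty$, it has a feasible point with $\operatorname{tr}U=J_p(\alpha)$. For $K\triangleq YX^\dagger$, the block inequality implies $KX=Y$ and $KXK^{\mathrm T}\le U$. This proves (14). ∎

## III. Exact Conditions for Impossibility of Stabilization

Our main result identifies the input power needed for each growth rate.

**Theorem 3.1.** *Consider (1) with arbitrary $A,B,C_i,D$, and let $\hat u\in[0,\infty)$.*

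**(a)** *Let $p\in(0,2]$. For every $x_0$ and every policy satisfying (3), the growth rate $\Lambda_p$ exists, belongs to $\mathcal R_p$, and satisfies $J_p(\Lambda_p)\le\hat u$.*

**(b)** *For every $x_0$ and every policy satisfying (3), almost surely $\Lambda_0$ exists, belongs to $\mathcal R_0$, and satisfies*

$$
J_0(\Lambda_0)\le\underline u\triangleq\liminf_{t\to\infty}\frac1t\int_0^t\|u(\tau)\|^2\,\mathrm d\tau. \tag{16}
$$

*Consequently, $\mathbb E[J_0(\Lambda_0)]\le\hat u$. If $\alpha\ge0$ and $\hat u<J_0(\alpha)$, then*

$$
\mathbb P[\Lambda_0>\alpha]\ge1-\hat u/J_0(\alpha). \tag{17}
$$

**(c)** *Let $x_0=0$, $p\in[0,2]$, and $\alpha\ge0$. If $\hat u\ge J_p(\alpha)$, a constant linear state feedback achieves $\Lambda_p\le\alpha$, almost surely when $p=0$. If $\hat u<J_0(\alpha)$, some policy achieves equality in (17). Both policies can be chosen to satisfy $\mathbb E\|u(t)\|^2\le\hat u$ for all $t$, and hence (2).*

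*In particular, for $p\in(0,2]$, the moment $\mathbb E\|x(t)\|^p$ diverges exponentially for every $x_0$ and every policy satisfying (2) if and only if $\hat u<J_p(0)$.*

*Proof.* Fix $p\in[0,2]$, a policy satisfying (3), and $\alpha\ge0$ with $\mathcal S_p(\alpha)\ne\mathbb R^n$. In Steps 1–4, we show that the reduced state obeys one of two alternatives, almost surely when $p=0$:

- **(A1)** $\underline\Lambda_p[y]\ge\alpha^+$.
- **(A2)** $\overline\Lambda_p[y]=0$, and moreover $\hat u\ge J_p(\alpha)$ if $p>0$, while $\underline u\ge J_0(\alpha)$ if $p=0$.

Let $\mathcal A$ be the generator of (10) with $u=0$ and $\bar D=0$. The drift of $f(y)$ in Itô's formula for (10) is

$$
\mathcal A^uf\triangleq\mathcal Af+\nabla f^{\mathrm T}\bar Bu+\tfrac12\operatorname{tr}(\bar D^{\mathrm T}\nabla^2f\,\bar D).
$$

For $P$ satisfying (13), write $h(\eta)\triangleq\eta^{\mathrm T}P\eta$ and $\kappa\triangleq\operatorname{tr}(\bar D^{\mathrm T}P\bar D)$. Completing the square gives

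$$
\mathcal A^uh(\eta)\ge\kappa+\|u+\bar B^{\mathrm T}P\eta\|^2-\|u\|^2\ge\kappa-\|u\|^2. \tag{18}
$$

*Step 1: The alternatives for $p>0$.* Suppose (A1) fails, and choose $\beta$ with $\underline\Lambda_p[y]<\beta<\alpha^+$. Lemma 2.3, applied with a slightly larger rate, gives an integer $T$ such that

$$
\mathbb E\|\bar\Phi(T)\eta\|^p\ge2\rho\|\eta\|^p\quad\text{for all }\eta,\qquad\rho\triangleq e^{p\beta T}>1.
$$

Put $y_k\triangleq y(kT)$, $r_k\triangleq\Pi r((k+1)T,kT)$, and $\mathbb E_k\triangleq\mathbb E[\,\cdot\mid\mathcal F_{kT}]$. Since $\|a-b\|^p\le2(\|a\|^p+\|b\|^p)$ for $p\le2$, (4) yields

$$
\rho\|y_k\|^p\le\mathbb E_k\|y_{k+1}\|^p+\mathbb E_k\|r_k\|^p.
$$

By iteration, for $N>k$,

$$
\|y_k\|^p\le\rho^{k-N}\mathbb E_k\|y_N\|^p+\sum_{j\ge0}\rho^{-j-1}\mathbb E_k\|r_{k+j}\|^p. \tag{19}
$$

For $t\in[(N-1)T,NT]$, relations (3)–(5) give $\mathbb E\|y_N\|^p\le c(\mathbb E\|y(t)\|^p+N)$. Our choice of $\beta$ therefore implies $\liminf_N\rho^{-N}\mathbb E\|y_N\|^p=0$. The first term on the right of (19) thus tends to zero in $L^1$ along a subsequence, and (19) holds almost surely without it.

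Raise the resulting inequality to the power $2/p\ge1$. Jensen's inequality, applied to the geometric weights and to $\mathbb E_k$, gives

$$
\mathbb E\|y_k\|^2\le c\sum_{j\ge0}\rho^{-j}\mathbb E\|r_{k+j}\|^2.
$$

By (3) and (5), $\sum_{k<N}\mathbb E\|r_k\|^2\le cN$ for all $N\ge1$. Hence

$$
\sum_{k<N}\mathbb E\|y_k\|^2\le c\sum_{j\ge0}\rho^{-j}(N+j)\le cN. \tag{20}
$$

Together with (4) and (5), this gives $\mathbb E\|y(t)\|^2=O(t)$, so $\overline\Lambda_p[y]=0$.

Since $\mathbb E\sup_{\tau\le t}\|y(\tau)\|^2<\infty$, the stochastic integral in Itô's formula for $h(y)$ is a martingale by the Burkholder–Davis–Gundy inequality. Thus (18) implies

$$
\mathbb Eh(y_k)\ge\kappa kT-\int_0^{kT}\mathbb E\|u(\tau)\|^2\,\mathrm d\tau.
$$

By (20), the left side is bounded along a subsequence. Dividing by $kT$ gives $\hat u\ge\kappa$. Lemma 2.4 now yields (A2).

*Step 2: A logarithmic Lyapunov function for $p=0$.* Fix a rational $\beta\in(0,\alpha^+)$ and an integer $T$ as in (12). For $\eta\ne0$, let

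$$
V(\eta)\triangleq\frac1T\int_0^T\mathbb E\log\|\bar\Phi(t)\eta\|\,\mathrm dt,
$$

and set $V(0)\triangleq-\infty$. The derivatives of order $j\ge1$ of $\log\|G\eta\|$ with respect to $\eta$ are bounded by $c_j(\|G\|\|G^{-1}\|/\|\eta\|)^j$. We may therefore differentiate under the expectation. Thus $V$ is smooth away from zero, with

$$
\big|V(\eta)-\log\|\eta\|\big|\le c,\qquad\|\nabla V(\eta)\|\le c\|\eta\|^{-1},\qquad\|\nabla^2V(\eta)\|\le c\|\eta\|^{-2}.
$$

By the Markov property, $\mathbb EV(\bar\Phi(s)\eta)=T^{-1}\int_s^{s+T}\mathbb E\log\|\bar\Phi(t)\eta\|\mathrm dt$. Differentiating at $s=0$ and using Itô's formula, we obtain

$$
\mathcal AV(\eta)=T^{-1}\big(\mathbb E\log\|\bar\Phi(T)\eta\|-\log\|\eta\|\big)\ge\beta.
$$

Hence there is a constant $c_*$ such that $\mathcal A^uV\ge\beta-c_*e^{-V}(1+\|u\|)$ on $\{V\ge0\}$.

Let $g\in C^1(\mathbb R)$ be bounded, nondecreasing, and zero on $(-\infty,0]$. The function $F(v)\triangleq\int_0^vg$ is convex, and $F\circ V$ is a $C^2$ function that vanishes near the origin. With $V_t\triangleq V(y(t))$, Itô's formula gives, for all $s\le t$,

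$$
F(V_t)-F(V_s)\ge\int_s^tg(V_\tau)\big(\beta-c_*e^{-V_\tau}(1+\|u(\tau)\|)\big)\mathrm d\tau+M_t-M_s. \tag{21}
$$

The integrand is understood to be zero where $V_\tau\le0$. The martingale $M$ has bounded diffusion coefficients, so $M_t=o(t)$ almost surely.

Also, (3) and the Borel–Cantelli lemma give $\int_0^t\|u\|^2\mathrm d\tau=O(t^3)$ almost surely. Only countably many test functions are used below. We can therefore discard one null set and argue on a fixed sample path.

*Step 3: Paths with $\overline\Lambda_0[y]>0$ satisfy (A1).* Use (21) with a function $g=g_0$ that equals $1$ on $[1,\infty)$. There exist $\delta\in(0,\beta/2)$ and arbitrarily large $s$ with $V_s\ge2\delta s\ge2$. Let $\sigma\triangleq\inf\{t\ge s:V_t\le\delta t\}$. For finite $t\in[s,\sigma]$,

$$
V_t\ge2\delta s+\beta(t-s)-c_*\int_s^\infty e^{-\delta\tau}(1+\|u(\tau)\|)\,\mathrm d\tau-|M_t|-|M_s|. \tag{22}
$$

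The integral is finite and tends to zero as $s\to\infty$. For sufficiently large $s$, the right side of (22) is therefore at least $3\delta t/2$ for all $t\ge s$. By continuity, $\sigma=\infty$. Then (22) gives $\underline\Lambda_0[y]\ge\beta$. Letting $\beta\uparrow\alpha^+$ through the rationals proves (A1).

*Step 4: Paths with $\overline\Lambda_0[y]=0$ satisfy (A2).* We may assume $\underline u<\infty$. Choose $t_k\to\infty$ along which the average in (16) tends to $\underline u$. Let

$$
\mu_k\triangleq\frac1{t_k}\int_0^{t_k}\delta_{y(\tau)}\,\mathrm d\tau
$$

be the occupation measures of the path. Fix one $\beta$ and its function $V$ from Step 2. Put $b(v)\triangleq e^{2v}g_0(v)$ and $g_N\triangleq Nb/(N+b)$ for integers $N\ge1$. Since $g_N(v)\le e^{2v}$, Young's inequality gives

$$
c_*g_N(v)e^{-v}(1+\|u\|)\le\frac\beta2g_N(v)+\frac{c_*^2}\beta(1+\|u\|^2).
$$

Use (21) with $g=g_N$ and $s=0$. On the present path, $F(V_t)\le N\max\{V_t,0\}=o(t)$. Hence

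$$
\limsup_{k\to\infty}\int g_N(V)\,\mathrm d\mu_k\le\frac{2c_*^2}{\beta^2}(1+\underline u)\qquad\text{for every }N. \tag{23}
$$

For each $N$, we have $g_N(V)\ge N/2$ outside a bounded set. Thus (23) shows that $\{\mu_k\}$ is tight. Pass to a subsequence that converges weakly to a probability measure $\mu$. Letting $N\to\infty$ in (23), monotone convergence gives $\int b(V)\,\mathrm d\mu<\infty$, and so

$$
\int\|\eta\|^2\,\mu(\mathrm d\eta)<\infty. \tag{24}
$$

Now take $P$ satisfying (13), and let $f_N\triangleq N\log(1+h/N)$. Because $P>0$, the quadratic variation of $h(y)$ grows at a rate of at most $c(h^2+h)$. By (18),

$$
\mathcal A^uf_N\ge\kappa-\|u\|^2-\omega_N,\qquad\omega_N\triangleq\frac{\kappa h}{N+h}+\frac{cN(h^2+h)}{(N+h)^2}.
$$

For fixed $N$, the function $\omega_N$ is bounded and continuous. The martingale part of $f_N(y)$ has bounded diffusion coefficients, so it is $o(t)$. Moreover, $f_N(y(t))=o(t)$ because $\overline\Lambda_0[y]=0$. Itô's formula on $[0,t_k]$ therefore yields

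$$
\underline u\ge\kappa-\int\omega_N\,\mathrm d\mu.
$$

We have $\omega_N\to0$ pointwise and $0\le\omega_N\le c(1+h)$ uniformly in $N$. By (24) and dominated convergence, $\underline u\ge\kappa$. Apply this to a deterministic sequence of matrices $P$ with $\kappa\to J_0(\alpha)$, which exists by Lemma 2.4. This proves (A2).

*Step 5: Proof of (a) and (b).* Write $\mathcal R_p=\{0=\alpha_0<\cdots<\alpha_\nu\}$, and let $y^{(j)}$ be the reduced state for $\mathcal S_p(\alpha_j)$. Since $y^{(\nu)}=0$, there is a smallest index $j$ with $\overline\Lambda_p[y^{(j)}]=0$. This index is random when $p=0$.

Lemma 2.2 gives $\overline\Lambda_p[x]\le\alpha_j$. If $j\ge1$, then $y^{(j-1)}$ satisfies (A1), and hence $\underline\Lambda_p[x]\ge\alpha_j$. The latter inequality is trivial if $j=0$. Thus $\Lambda_p$ exists and equals $\alpha_j$.

If $j<\nu$, then $y^{(j)}$ satisfies (A2). If $j=\nu$, then $J_p(\alpha_j)=0$. This proves (a) and (16). Fatou's lemma gives $\mathbb E[\underline u]\le\hat u$. Since $J_0$ is nonincreasing,

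$$
J_0(\alpha)\,\mathbb P[\Lambda_0\le\alpha]\le\mathbb E[J_0(\Lambda_0)]\le\hat u,
$$

with the convention $\infty\cdot0=0$. This proves (17).

*Step 6: Proof of (c).* Suppose $\hat u\ge J_p(\alpha)$. If $\mathcal S_p(\alpha)=\mathbb R^n$, take $u=0$ and use Lemma 2.2. Otherwise, take $K$ and $X$ from (14). For $\theta\in(0,1]$, we have the comparison property

$$
\dot\Sigma=\bar{\mathcal L}_K^*(\Sigma)+\theta\bar D\bar D^{\mathrm T},\quad\Sigma(s)\le\theta X\quad\Longrightarrow\quad\Sigma(t)\le\theta X\quad(t\ge s). \tag{25}
$$

Indeed, $\theta X-\Sigma$ solves a linear equation with generator $\bar{\mathcal L}_K^*$ and nonnegative-definite forcing.

Under $u=Ky$, apply (25) with $\theta=1$ to $\Sigma(t)=\mathbb E[y(t)y(t)^{\mathrm T}]$. Since $\Sigma(0)=0$, we get $\Sigma(t)\le X$ and $\mathbb E\|u(t)\|^2\le J_p(\alpha)$. The bound on $\Sigma$ excludes (A1), by Jensen's inequality if $p>0$ and by Fatou's lemma if $p=0$. Hence $\overline\Lambda_p[y]=0$, and Lemma 2.2 gives $\Lambda_p\le\alpha$.

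Finally, suppose $\hat u<J_0(\alpha)$, and let $\theta\triangleq\hat u/J_0(\alpha)$. If $\theta=0$, then $u=0$ attains (17). Otherwise $J_0(\alpha)$ is finite, and we take $K$, $X$, and $\Sigma$ as above with $p=0$. The range of $\Sigma(t)$ lies in that of $X$, and $\Sigma(t)\to0$ as $t\downarrow0$. Thus $\Sigma(t)\le\theta X$ on some interval $[0,\varepsilon]$ with $\varepsilon>0$.

Choose an event $H$ of probability $\theta$ that is determined by $\widetilde W(\varepsilon)$. Use $u=Ky$ up to time $\varepsilon$ and $u=\mathbf 1_HKy$ afterwards. For $t\ge\varepsilon$, (25) applies to $\mathbb E[\mathbf 1_Hy(t)y(t)^{\mathrm T}]$. Therefore $\mathbb E\|u(t)\|^2\le\theta J_0(\alpha)=\hat u$ for all $t$. Fatou's lemma excludes (A1) on $H$, so $\Lambda_0\le\alpha$ almost surely on $H$. Hence $\mathbb P[\Lambda_0>\alpha]\le1-\theta$, and (17) holds with equality. ∎

Theorem 3.1 shows that the best growth rate from $x_0=0$ is

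$$
\min\{\alpha\in\mathcal R_p:J_p(\alpha)\le\hat u\}.
$$

Additional power does not change this rate until the next threshold is reached. Part (b) also applies to hard constraints: if $\|u(t)\|^2\le\hat u<J_0(0)$ for all $t$, then (16) forces exponential divergence with probability one.

**Remark 3.2 (Dependence on $p$).** The threshold depends on $p$ only through a common invariant subspace of $A,C_1,\ldots,C_{\ell_1}$. Suppose the only such subspaces are $\{0\}$ and $\mathbb R^n$. Then $\chi_p$ is constant on nonzero vectors. We have $J_p(0)=J(\{0\})$ if $\chi_p>0$, and $J_p(0)=0$ otherwise. Thus, when $\chi_0>0$, keeping the state bounded in probability requires the full mean-square power $J_2(0)$.

**Remark 3.3 (Computation).** Once $\mathcal S_p(\alpha)$ is known, $J_p(\alpha)$ is the value of a single semidefinite program. For $p=2$, the subspace is determined by the identity $\mathbb E\|\Phi(t)\xi\|^2=\xi^{\mathrm T}e^{t\mathcal L}(I)\xi$. For $p<2$, it depends on Lyapunov exponents that generally have no closed form.

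### A. Comparison with the earlier condition

Theorem 3.1 of [1] assumes a Hermitian $R\ge0$ and a scalar $\phi>0$ with $\mathcal L(R)\ge\phi R$ and $\operatorname{tr}(D^{\mathrm T}RD)>0$. It concludes that the second moment diverges under (2) whenever

$$
\hat u<\phi\operatorname{tr}(D^{\mathrm T}RD)/\beta_{\mathrm U},\qquad\beta_{\mathrm U}\triangleq\lambda_{\max}(B^{\mathrm T}RB). \tag{26}
$$

The bound is read as $\infty$ if $\beta_{\mathrm U}=0$.

**Proposition 3.4.** *The bound in (26) never exceeds $J_2(0)$. For every $\varepsilon>0$, there is a two-dimensional system with $J_2(0)\ge1$ for which every bound of the form (26) is at most $2\varepsilon$.*

*Proof.* The real part $R_0$ of $R$ satisfies $R_0\ge0$, $\mathcal L(R_0)\ge\phi R_0$, and $B^{\mathrm T}R_0B\le\beta_{\mathrm U}I$. The last inequality gives $R_0BB^{\mathrm T}R_0\le\beta_{\mathrm U}R_0$. Moreover,

$$
\mathbb E[\xi^{\mathrm T}\Phi(t)^{\mathrm T}R_0\Phi(t)\xi]\ge e^{\phi t}\xi^{\mathrm T}R_0\xi,
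$$

so $R_0$ vanishes on $\mathcal S_2(0)$. Thus $\lambda R_0$ is feasible in (8) whenever $\lambda\ge0$ and $\lambda\beta_{\mathrm U}\le\phi$. Since $\operatorname{tr}(D^{\mathrm T}R_0D)=\operatorname{tr}(D^{\mathrm T}RD)$, the first claim follows.

For the second claim, take $\ell_1=1$ and

$$
A=\begin{bmatrix}-1&0\\0&\varepsilon\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&\sqrt{2\varepsilon/3}\end{bmatrix},\quad C_1=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad D=\begin{bmatrix}1\\0\end{bmatrix}.
$$

The second component of $\Phi(t)\xi$ is $e^{\varepsilon t}\big(\xi_2+\xi_1\int_0^te^{-(1+\varepsilon)\tau}\mathrm dW_1\big)$, so $\mathcal S_2(0)=\{0\}$. The matrix $P=\operatorname{diag}(1,3)$ satisfies $\mathcal L(P)=PBB^{\mathrm T}P$. Hence $J_2(0)\ge1$.

For any pair $(R,\phi)$ admitted in (26), we have $\operatorname{tr}(D^{\mathrm T}RD)=R_{11}>0$. The diagonal entries of $\mathcal L(R)\ge\phi R$ give $R_{22}\ge(2+\phi)R_{11}>0$ and then $\phi\le2\varepsilon$. Since $\beta_{\mathrm U}\ge R_{11}$, the bound is at most $2\varepsilon$. ∎

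### B. Tightness for bounded-moment stabilization

A growth rate of zero still allows subexponential growth. The next result gives conditions under which our thresholds also govern boundedness. We call (1) *mean-square stabilizable* if $e^{t\mathcal L_K^*}\to0$ for some gain $K$.

**Proposition 3.5.**

**(a)** *Let $p\in[0,2]$, and suppose $\chi_p$ does not take the value $0$. From $x_0=0$, some policy satisfying (2) keeps the $p$th moment bounded (for $p=0$, keeps the state bounded in probability) if and only if $\hat u\ge J_p(0)$.*

**(b)** *Suppose (1) is mean-square stabilizable. Then $J_2(0)=J(\{0\})<\infty$. For every $\hat u>J_2(0)$, there is a constant linear feedback under which the second moment is bounded and (3) holds for every $x_0$. This feedback satisfies (2) for all $x_0$ in a neighborhood of zero.*

*Proof.* (a) Boundedness in either sense implies $\Lambda_p=0$, so necessity follows from Theorem 3.1. For sufficiency, use the feedback from Step 6 with $\alpha=0$. Then $y(t)$, $u(t)$, and the vectors $w_j$ in (11) have bounded second moments. By assumption, $\mathcal S_p(0)=\mathcal S_p(\alpha')$ for some $\alpha'<0$. Hence (9) holds with some $\beta<0$.

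Estimate (11) by Minkowski's inequality if $q\ge1$, and by subadditivity of the $q$th power if $q<1$. This gives $\sup_k\mathbb E\|z_k\|^q<\infty$. By (4) and (5), $\sup_t\mathbb E\|x(t)\|^q<\infty$, which proves the claim.

(b) Let $P\ge0$ satisfy $\mathcal L(P)\ge PBB^{\mathrm T}P$. We show that $P$ vanishes on $\mathcal S_2(0)$. The argument is a stochastic analogue of null controllability with vanishing energy [19].

Let $K_0$ be a stabilizing gain, and let $\Delta$ be the orthogonal projector onto the range of $P$. For $\xi\in\mathcal S_2(0)$, put $z(t)\triangleq\Phi(t)\xi$ and $\varphi(t)\triangleq\mathbb E[z(t)^{\mathrm T}Pz(t)]$. For $\delta>0$, let $\psi$ solve

$$
\mathrm d\psi=\big((A+BK_0)\psi+\delta e^{-\delta t}\Delta z\big)\mathrm dt+\sum_iC_i\psi\,\mathrm dW_i,\qquad\psi(0)=0.
$$

Take $Q_0>0$ with $\mathcal L_{K_0}(Q_0)=-I$. Itô's formula for $\psi^{\mathrm T}Q_0\psi$, Young's inequality, and $\|\Delta z\|^2\le c\,z^{\mathrm T}Pz$ give

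$$
\int_0^\infty\mathbb E\|\psi\|^2\mathrm dt\le c\delta^2\int_0^\infty e^{-2\delta t}\varphi(t)\,\mathrm dt<\infty,
$$

where $c$ is independent of $\delta$ and $\xi$.

The process $\zeta\triangleq e^{-\delta t}z+\psi$ starts at $\xi$. It solves (1) with $D=0$ and input $K_0\psi$, apart from the extra drift $-\delta e^{-\delta t}(I-\Delta)z$. This drift lies in $\ker P$ and does not contribute to $\mathrm d(\zeta^{\mathrm T}P\zeta)$. Completing the square as in (18), we get

$$
\mathbb E[\zeta(t)^{\mathrm T}P\zeta(t)]\ge\varphi(0)-\int_0^t\mathbb E\|K_0\psi\|^2\mathrm d\tau.
$$

The left side is integrable over $[0,\infty)$, so it tends to zero along a sequence. Hence $\varphi(0)\le c\delta^2\int_0^\infty e^{-2\delta t}\varphi(t)\mathrm dt$. Applying this bound to $z(s)\in\mathcal S_2(0)$ in place of $\xi$ and taking expectations gives

$$
\varphi(s)\le c\delta^2\int_0^\infty e^{-2\delta t}\varphi(s+t)\,\mathrm dt.
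$$

The finite number $\varphi_*\triangleq\sup_se^{-\delta s}\varphi(s)$ therefore satisfies $\varphi_*\le c\delta\varphi_*$. For small $\delta$, this forces $\varphi_*=0$, and so $P\xi=0$. We conclude that $J_2(0)=J(\{0\})$.

Now consider (15) for the full system, with $\Pi=I$. It is strictly feasible: take $X>0$ with $\mathcal L_{K_0}^*(X)+DD^{\mathrm T}<0$, $Y=K_0X$, and $U>K_0XK_0^{\mathrm T}$. By duality, its value is $J(\{0\})$, which is thus finite. For $\hat u>J(\{0\})$, a convex combination with a nearly optimal point gives a strictly feasible point with $\operatorname{tr}U<\hat u$.

For this point, $K=YX^{-1}$ satisfies $\mathcal L_K^*(X)+DD^{\mathrm T}<0$, so $K$ is stabilizing. By (25) and linearity,

$$
\mathbb E[x(t)x(t)^{\mathrm T}]\le X+e^{t\mathcal L_K^*}(x_0x_0^{\mathrm T}).
$$

Since $\operatorname{tr}(KXK^{\mathrm T})<\hat u$, the remaining claims follow. ∎

**Remark 3.6 (Scope).** Constraint (2) also restricts the initial transient, so a large $x_0$ may require more power than $J_p(\alpha)$. We do not determine that amount. We also do not determine exact thresholds for $p>2$, or the general boundedness threshold when $p<2$ and $0$ is a value of $\chi_p$.

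## IV. The Special Case of Additive Noise

Suppose $C_i=0$ for all $i$. Then $\Phi(t)=e^{At}$. For every $p$, the space $\mathcal S_p(\alpha)$ is the real spectral subspace of $A$ for the eigenvalues with real part at most $\alpha$. The thresholds have a closed form.

**Corollary 4.1.** *Suppose $C_i=0$ for all $i$. Let $p\in[0,2]$ and $\alpha\ge0$ with $\mathcal S_p(\alpha)\ne\mathbb R^n$, and define*

$$
G\triangleq\int_0^\infty e^{-\bar At}\bar B\bar B^{\mathrm T}e^{-\bar A^{\mathrm T}t}\,\mathrm dt.
$$

*Then*

$$
J_p(\alpha)=\begin{cases}\operatorname{tr}(\bar D^{\mathrm T}G^\dagger\bar D),&\operatorname{range}\bar D\subseteq\operatorname{range}G,\\ \infty,&\text{otherwise.}\end{cases}
$$

*If $D=B$ and $(A,B)$ is stabilizable, then $J_p(\alpha)=2\sum_{\operatorname{Re}\lambda>\alpha}\operatorname{Re}\lambda$, where the eigenvalues $\lambda$ of $A$ are counted with algebraic multiplicity.*

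*Proof.* The matrix $-\bar A$ is Hurwitz, and $\bar AG+G\bar A^{\mathrm T}=\bar B\bar B^{\mathrm T}$. For $P>0$, condition (13) is equivalent to

$$
\bar AP^{-1}+P^{-1}\bar A^{\mathrm T}\ge\bar B\bar B^{\mathrm T},
$$

which implies $P^{-1}\ge G$. Thus, for every $\eta$,

$$
\eta^{\mathrm T}P\eta=\sup_z(2z^{\mathrm T}\eta-z^{\mathrm T}P^{-1}z)\le\sup_z(2z^{\mathrm T}\eta-z^{\mathrm T}Gz).
$$

The last supremum is $\eta^{\mathrm T}G^\dagger\eta$ if $\eta\in\operatorname{range}G$, and $\infty$ otherwise. It is approached as $\varepsilon\downarrow0$ by the feasible matrices

$$
P=\Big(G+\varepsilon\int_0^\infty e^{-\bar At}e^{-\bar A^{\mathrm T}t}\mathrm dt\Big)^{-1}.
$$

Summing over the columns $\eta$ of $\bar D$ proves the formula.

If $(A,B)$ is stabilizable, then $(\bar A,\bar B)$ is controllable and $G>0$. For $D=B$, we obtain $\operatorname{tr}(G^{-1}\bar B\bar B^{\mathrm T})=2\operatorname{tr}\bar A$. ∎

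For $\alpha=0$ and $D=B$, this is the power found in [9] for stabilization by linear state feedback. Theorem 3.1 describes what arbitrary policies can achieve below that power. For instance, let $A=\operatorname{diag}(1,2,3)$ and $B=D=I$. From $x_0=0$, the optimal growth rate is $3$, $2$, $1$, or $0$ for $\hat u$ in $[0,6)$, $[6,10)$, $[10,12)$, or $[12,\infty)$, respectively.

## V. Numerical Examples

We evaluate the thresholds for the two systems examined in [1].

### Example 1

Consider the noisy oscillator

$$
A=\begin{bmatrix}0&1\\-1&a\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad D=d\begin{bmatrix}1\\1\end{bmatrix},\quad C_1=\begin{bmatrix}0&0\\c_1&0\end{bmatrix},\quad C_2=\begin{bmatrix}0&0\\0&c_2\end{bmatrix}.
$$

Suppose $P\ge0$ solves $\mathcal L(P)=PBB^{\mathrm T}P$ and $K=-B^{\mathrm T}P$ is stabilizing. Then $J_2(0)=\operatorname{tr}(D^{\mathrm T}PD)$. Indeed, Proposition 3.5(b) gives the lower bound. Since $\mathcal L_K(P)=-K^{\mathrm T}K$, the stationary power of this feedback is $\operatorname{tr}(D^{\mathrm T}PD)$, and Theorem 3.1(a) gives the upper bound.

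Here the Riccati equation reads

$$
P_{12}^2+2P_{12}=c_1^2P_{22},\qquad P_{22}^2=2P_{12}+(2a+c_2^2)P_{22},\qquad P_{11}=P_{22}+P_{12}P_{22}-aP_{12}.
$$

Table I uses the solution with $P_{12}\ge0$ and $P_{22}>0$. In each row, this solution satisfies the closed-loop mean-square stability condition $2(P_{22}-a)>c_2^2+c_1^2/(1+P_{12})$.

**Table I.** Thresholds for divergence of the second moment. Noninteger values of $J_2(0)$ are rounded.

| Setting | $a$ | $c_1$ | $c_2$ | $d$ | Bound reported in [1] | $J_2(0)$ |
|---|---|---|---|---|---|---|
| 1 | −0.5 | 2 | 2 | 1 | 7.4 | 32.46 |
| 2 | 1.5 | 2 | 2 | 1 | 10.8 | 58.04 |
| 3 | 1.5 | 2 | 0 | 1 | 8.4 | 25.75 |
| 4 | 1.5 | 0 | 2 | 1 | 4.5 | 14 |
| 5 | 1.5 | 0 | 0 | 1 | 1 | 6 |
| 6 | 1.5 | 0 | 0 | 2 | 4.1 | 24 |

In Setting 3, $A$ has no real eigenvector and $\det\Phi(t)=e^{1.5t}$. By Remark 3.2, $\chi_0$ is constant and hence at least $0.75$, so $J_p(0)=J_2(0)$ for all $p\in[0,2]$. For $\hat u=8.4$, every policy satisfying (3) therefore produces exponentially diverging sample paths with probability at least $0.67$.

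### Example 2

Consider the satellite model with $\ell_1=1$, $C_1=I_4$, and

$$
A=\begin{bmatrix}0&1&0&0\\3\zeta^2&0&0&2\zeta\\0&0&0&1\\0&-2\zeta&0&0\end{bmatrix},\qquad B=D=\begin{bmatrix}0&0\\1&0\\0&0\\0&1\end{bmatrix}.
$$

The bounds reported in [1] are $1.7$ for $\zeta=0.1$ and $1.1$ for $\zeta=1$.

All eigenvalues of $A$ lie on the imaginary axis, and $\Phi(t)=e^{W_1(t)-t/2}e^{At}$. Hence $\chi_p(\xi)=(p-1)/2$ for all $\xi\ne0$. The operator $\mathcal L$ coincides with that of the additive-noise system with matrix $A+I/2$, and $(A+I/2,B)$ is controllable. Corollary 4.1 gives

$$
J(\{0\})=2\operatorname{tr}(A+I/2)=4
$$

for every real $\zeta$. Thus $J_p(0)=4$ for $p\in(1,2]$, and $J_p(0)=0$ for $p\in[0,1]$. If $\hat u<4$ and $p\in(1,2]$, then

$$
\lim_{t\to\infty}\frac1t\log\mathbb E\|x(t)\|^p=\frac{p(p-1)}2
$$

for every initial state and every policy satisfying (3).

## VI. Conclusion

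For linear Itô systems under an average second-moment input constraint, we have found the exact thresholds for exponential divergence of all moments of order $p\in(0,2]$ and of sample paths. Below these thresholds, we have determined the optimal growth rates and the minimum probability of exponential divergence. The lower bounds hold for all initial states and are attained from the origin. The same thresholds govern boundedness when no exponent is zero. For the second moment of a mean-square stabilizable system, they do so except possibly at the threshold itself.
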